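\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MYE}{\mathrm{MYE}}

\title{Sequential Mechanisms with Small Menus:\\ Tight Bounds under ex-post Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers $k$ items on $k$ days to one buyer, whose values are independent and bounded, and whose utility must be non-negative on every day. Ashlagi, Daskalakis and Haghpanah showed that mechanisms with a single non-zero allocation probability per day earn half of the optimal revenue. We determine how this guarantee improves with the size of the menu. If at most $n$ non-zero allocation probabilities may be used after each history, the worst-case fraction of revenue lost is $\Theta(n^{-3})$. Hence $\Theta(\epsilon^{-1/3})$ lotteries per day are necessary and sufficient for a $(1-\epsilon)$-approximation. The upper bound depends neither on $k$ nor on the distributions, and the lower bound holds with two days and values in $\{0\}\cup[1,2]$. We also construct three-day instances on which deterministic mechanisms earn at most a $4/9+\epsilon$ fraction of the optimum. Thus the guarantee of one half cannot be achieved without randomization.
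\end{abstract}

\section{Introduction}

How many kinds of tickets does an airline need in order to sell optimally to one customer? For a single flight it needs one, since a posted price is optimal \cite{Mye81}. Now suppose that the customer flies every week, learns her value for each flight only in that week, and may never be charged more than this value. The airline can reward a high payment today with a discount later. Once it does so, it may also want to sell standby tickets, which yield a seat only with some probability.

\begin{example}
This week's value is $2$ with probability $2/3$, and $1$ otherwise. Next week's value is $1$ or $2$ with equal probability. The airline offers two tickets. The first costs $2$, guarantees a seat, and sets next week's price to $1$. The second yields a seat with probability $1/2$, costs $1$ if it does, and sets next week's price to $2$. The high type gets expected utility $1/2$ from either ticket, and the low type prefers the second. The revenue is $5/2$. One can check using Lemma~\ref{lem:policy} that no deterministic mechanism earns more than $7/3$.
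\end{example}

Ashlagi, Daskalakis and Haghpanah \cite{ADH16} characterize the optimal mechanism in this setting. It may give every type its own allocation probability. They also show that half of the optimal revenue is earned by tossing a coin between two simple mechanisms. One posts monopoly prices, and the other allocates with a probability that ignores the current report. Each offers just one non-zero allocation probability per day. We ask how far this guarantee can be improved by offering a few more, and whether it survives if randomization is forbidden.

\paragraph{Results.}
We consider one buyer with independent bounded values. The \emph{menu size} of a mechanism is the largest number of non-zero allocation probabilities that it offers after any one history. The probabilities may change with the history, and payments and future promises may depend on the exact report. Let $\OPT$ be the optimal revenue, $\OPT_n$ the optimal revenue with menu size at most $n$, and $\MYE\le\OPT$ the revenue of posting each day's monopoly price. We show that
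\[
\sup_{\text{instances}}\ \Big(1-\frac{\OPT_n}{\OPT}\Big)=\Theta\Big(\frac1{n^{3}}\Big).
\]
The upper bound (Theorem~\ref{thm:upper}) holds for every horizon and needs no regularity. For $n$ above an absolute constant, it bounds the loss by $O(\sqrt{\OPT\cdot\MYE}/n^3)$. In particular, rounding errors do not compound, even though each day's menu determines what can be sold on all later days. The lower bound (Theorem~\ref{thm:lower}) uses two days and finitely many values, all in $\{0\}\cup[1,2]$. So long horizons and heavy tails make the worst case harder by at most a constant factor.

We then turn to deterministic mechanisms. For every $\epsilon>0$ we give a three-day instance on which they earn at most $(4/9+\epsilon)\OPT$ (Theorem~\ref{thm:det}). Hence the $2$-approximation of \cite{ADH16} has no deterministic counterpart.

Our upper bound is an existence result, and we have not optimized constants. The bound for deterministic mechanisms is not known to be tight. Together with \cite{MPTZ16}, it places their worst-case approximation factor between $9/4$ and $5$.

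\paragraph{Our Approach.}
Following \cite{ADH16}, we track the utility promised to the buyer. A day's allocation rule is then evaluated by its surplus plus a concave function of the new promise. We group the types into about $n$ blocks and round the rule without bias in each block. The loss in a block is at most a product of four quantities: its probability, and the variation across it of the value, of the allocation, and of the slope of the concave function. On a bounded scale each quantity can be made $O(1/n)$, and the total is $O(n^{-3})$.

The difficulty is that values may span arbitrarily many scales, on arbitrarily many days. Two facts overcome it. First, the concave function is within $\OPT$ of a function with a single kink, which controls the large scales. Second, its slope along the optimal path is a non-negative supermartingale, whose total fluctuation over all days is bounded. This controls the small scales. The second fact holds only along an optimal path, and rounding changes the path. We therefore restrict one day at a time, re-optimize after each step, and always choose a day on which the slope fluctuates little.

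For the lower bound we design the second day so that the concave function has a kink at the optimal promise of each first-day type. These promises lie on a parabola, and a small menu must miss many of them.

\paragraph{Related Work.}
The model is from \cite{ADH16} (see also the journal version \cite{ADH23}) and, independently, from Mirrokni, Paes Leme, Tang and Zuo \cite{MPTZ16}. The latter give a randomized $3$-approximation and a deterministic $5$-approximation for one item per day. Both papers give approximation schemes for discrete types, whose menus may grow with the number of types. We know of no earlier guarantee above $1/2$ with a menu size independent of the instance. Papadimitriou et al.\ \cite{PPPR16} study deterministic and randomized mechanisms when values may be correlated across days. Our separation uses independent values.

Menu size was introduced for static auctions by Hart and Nisan \cite{HN13}, and Babaioff, Gonczarowski and Nisan \cite{BGN17} bound it for approximately optimal sales of independent items. Closest to our question is the work of Saxena, Schvartzman and Weinberg \cite{SSW18} on the static FedEx problem. They use polygon approximation to obtain menus of size $O(d^2/\epsilon)$ for $d$ deadlines, and they also build hard instances from prescribed curves. Gonczarowski \cite{Gon18} proves a lower bound for two goods by showing that a small menu cannot follow a curve dictated by a dual solution. Our lower bound follows this plan. In classical screening models with smooth primitives, $n$ service classes lose order $n^{-2}$ \cite{Wil89,BYZ21}.

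The martingale property of the marginal value of a promise is familiar from dynamic contracting \cite{TW90}. One of our rounding steps, Lemma~\ref{lem:block}(iii), adapts the step allocations and the single-crossing argument of \cite{ADH16}.

\section{Preliminaries}

On day $i\in[k]$ the buyer learns her value $v_i\ge0$ for item $i$. The values are independent, and their distributions are known and have bounded support. We call points of the support \emph{types}. We write $\mu_i=\E[v_i]$ and $\rho_i=\sup_t t\Pr[v_i\ge t]$, so that $\MYE=\sum_i\rho_i$.

A mechanism specifies an allocation probability $x_i(v_{\le i})\in[0,1]$ and a payment $p_i(v_{\le i})\in\mathbb R$ for each history of reported types. Every mechanism in this paper satisfies two constraints. It is \emph{periodic incentive compatible}: after any history, reporting $v_i$ truthfully maximizes the buyer's expected utility from day $i$ on, given that she is truthful later. It is also \emph{ex-post individually rational}: $v_ix_i(v_{\le i})-p_i(v_{\le i})\ge0$ for every history. Its revenue is $\E[\sum_ip_i]$.

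\begin{definition}
A mechanism has \emph{menu size} at most $n$ if, for all $i$ and $v_{<i}$, the function $x_i(v_{<i},\cdot)$ takes at most $n$ non-zero values. It is \emph{deterministic} if all allocation probabilities are $0$ or $1$.
\end{definition}

In the terminology of \cite{ADH16}, menu size counts the entries of each day's adjusted mechanism.

\subsection{Promised Utilities}

A \emph{rule} is a non-decreasing function $x:[0,\infty)\to[0,1]$. Define
\[
u_x(t)=\int_0^tx(z)\,dz,\qquad S_i(x)=\E[v_ix(v_i)],\qquad U_i(x)=\E[u_x(v_i)].
\]
A \emph{policy} consists of an initial state $c_0\ge0$ and a rule $x_i$ for each history $v_{<i}$. The state must satisfy
\begin{equation}\label{eq:state}
U_i(x_i)\le c_{i-1},\qquad c_i=c_{i-1}-U_i(x_i)+u_{x_i}(v_i).
\end{equation}
It is therefore a non-negative martingale. The \emph{value} of the policy is $\E[\sum_iS_i(x_i)]-c_0$. The following reformulation is due to \cite{ADH16,MPTZ16}. We include the proof to show that it preserves menu size.

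\begin{lemma}\label{lem:policy}
Mechanisms and policies can be converted into each other so that the allocations of all types are unchanged and revenue equals value. A mechanism of menu size at most $n$ yields rules with at most $n$ non-zero values, and a deterministic mechanism yields $0$--$1$ rules.
\end{lemma}

\begin{proof}
Given a policy, charge $v_ix_i(v_i)$ on each day, and refund $c_k$ on the last day. The stage utilities are $0,\dots,0,c_k$, and the revenue is the value because $\E[c_k]=c_0$. A type $t$ that reports $t'$ on day $i$ expects $(t-t')x_i(t')+c_{i-1}-U_i(x_i)+u_{x_i}(t')$. By convexity of $u_{x_i}$, this is largest at $t'=t$.

Given a mechanism, let $c_i\ge0$ be the conditional expectation of the buyer's total utility given $v_{\le i}$. Fix $v_{<i}$ and put
\[
w(t)=\max\Big\{0,\ \sup_{t'}\big[c_i(v_{<i},t')+(t-t')x_i(v_{<i},t')\big]\Big\},
\]
where $t'$ ranges over types. The function $w$ is convex, with slopes in $[0,1]$. By incentive compatibility, at each type it equals $c_i$ and has the allocation as a subgradient. Extend the allocation to other points by the right derivative of $w$. This gives a rule $x$ with $w=w(0)+u_x$, and it adds no non-zero value if there were finitely many. Finally, $c_{i-1}=w(0)+U_i(x)$, which gives \eqref{eq:state}.
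\end{proof}

Suppose that a day has finitely many types. Its \emph{steps} are the constant rule $1$ and the rules $\one[t\ge z]$ and $\one[t>z]$, where $z$ is a type. Let $X$ be the polytope of non-negative combinations of steps with total weight at most $1$. Let $X(m)\subseteq X$ consist of the combinations of at most $m$ steps. These take at most $m$ non-zero values.

Averaging a rule over each gap between types, and below the first type, changes neither $x$ nor $u_x$ at any type. Values above the last type are irrelevant. So in computing $\OPT$ we may restrict attention to $X$.

\section{Mechanisms with Small Menus}

In Sections~\ref{sec:oneday} and~\ref{sec:hybrid} all supports are finite, and Appendix~\ref{app:general} removes this assumption. We discard days whose value is identically zero, and we scale values so that $\OPT=1$. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Rounding a Single Day}\label{sec:oneday}

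Fix a day and drop its index. Let $H$ be a continuous concave function on $[0,\infty)$ such that, for some $M\ge0$,
\begin{equation}\label{eq:sandwich}
\min(c,M)\le H(c)\le\min(c+1,M)\qquad\text{for all }c\ge0.
\end{equation}
We write $H'$ for its right derivative. Fix $a\ge0$ and $x\in X$, and let $u=u_x$. Our goal is a rule $\tilde x$ with few steps and $U(\tilde x)=U(x)$ that loses little in the objective
\[
J(\tilde x)=S(\tilde x)+\E[H(a+u_{\tilde x}(v))].
\]
The function $\ell(t)=H'(a+u(t))$ is non-negative and non-increasing. We assume that it is finite at every type.

A \emph{block} $I$ is a set of consecutive types. If its first type is $y$ and its last is $z$, we write $p_I=\Pr[y<v<z]$, $\Delta v=z-y$, and $\Delta f=|f(z)-f(y)|$ for $f\in\{x,u,\ell\}$. The \emph{weight} of the block is
\[
\omega(I)=p_I\cdot\Delta v\cdot\Delta x\cdot\Delta\ell .
\]
The steps \emph{inside} $I$ are those that equal $0$ at $y$ and $1$ at $z$. A \emph{local change} redistributes the coefficients of these steps while preserving three quantities: their sum, $u(z)$, and $U(x)$. It leaves $x$ and $u$ unchanged outside $(y,z)$. So local changes in disjoint blocks can be combined, and their losses add.

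\begin{lemma}\label{lem:block}
For each of the following bounds, some local change leaves at most three steps inside $I$ and reduces $J$ by at most that bound:
\[
\text{(i)}\ \ \min\{\omega(I),\ p_I\,\Delta u\,\Delta\ell\},\qquad
\text{(ii)}\ \ \rho\,\Delta\ell,\qquad
\text{(iii)}\ \ p_I\,z .
\]
\end{lemma}

\begin{proof}
Assume $y<z$, as otherwise no step is inside $I$. The local changes form a polytope defined by non-negativity and three equations, so its vertices use at most three steps inside $I$. Write $x$ as the mean of a random vertex $\tilde x$, with utility function $\tilde u$. The expected surplus is unchanged. For $t\in[y,z]$ we have $\E[\tilde u(t)]=u(t)$ and $\tilde u(t)\in[u(y),u(z)]$.

On $[u(y),u(z)]$, the function $g(w)=H(a+w)$ is an affine function minus $\int(w-K)_+\,d\nu(K)$. Here $\nu$ is a non-negative measure on $(u(y),u(z))$ of mass at most $\Delta\ell$. The expected loss is therefore
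\[
\int\sum_{y<t<z}\Pr[v=t]\,e_K(t)\,d\nu(K),\qquad\text{where}\quad e_K(t)=\E[(\tilde u(t)-K)_+]-(u(t)-K)_+ .
\]
Since $e_K(t)\le\E|\tilde u(t)-u(t)|\le\min\{\Delta v\,\Delta x,\Delta u\}$, some vertex satisfies (i).

For (ii), let $b\ge K$ satisfy $u(b)=K$. If $t<K$, then $e_K(t)=0$, because $\tilde u(t)\le t$. If $K\le t\le b$, then $e_K(t)\le u(t)\le Kt/b$ by convexity. If $t>b$, then $e_K(t)=\E[(K-\tilde u(t))_+]\le K$. Using $\Pr[v\ge t]\le\rho/t$, the sum over $t$ is at most
\[
\frac Kb\,\E\big[\min(v,b)\one[v\ge K]\big]\le\frac Kb\,\rho\Big(1+\ln\frac bK\Big)\le\rho .
\]

For (iii) we use a different change. For $x(y)\le\alpha\le\Delta u/\Delta v$, replace $u$ on $[y,z]$ by
\[
u_\alpha(t)=\max\{u(y)+\alpha(t-y),\ u(z)-x(z)(z-t)\}.
\]
The smallest $\alpha$ gives $u_\alpha\le u$ and the largest gives $u_\alpha\ge u$, so some $\alpha$ preserves $U(x)$. The new rule jumps just after $y$ and at one further point. After averaging over gaps, it has at most three steps inside $I$.

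The second line in the maximum lies below $u$, and the first lies weakly above $u$ exactly on some interval $[y,b]$. Thus $u_\alpha\ge u$ on $[y,b]$ and $u_\alpha\le u$ on $[b,z]$. By concavity,
\[
g(u_\alpha(t))-g(u(t))\ \ge\ g'(u_\alpha(t))\,(u_\alpha(t)-u(t))\ \ge\ g'(u_\alpha(b))\,(u_\alpha(t)-u(t)).
\]
The right side has mean zero over the block. So only surplus can be lost, and the surplus of the types in $(y,z)$ is at most $p_Iz$.
\end{proof}

We next describe three ways to split a block. Only the last two use \eqref{eq:sandwich}.

\begin{lemma}\label{lem:split}
A block $I$ can be partitioned in each of the following ways.
\begin{enumerate}
\item[(a)] For an integer $r\ge1$, into at most $3r$ blocks of total weight at most $\omega(I)/r^3$.
\item[(b)] For $D>0$, into at most four blocks, each with $\Delta u\le D$ or $\Delta\ell\le2/D$.
\item[(c)] If $p_I\le P$, $\Delta v\le V$ and $\Delta\ell\le L$, into at most eight blocks of total weight at most $2P(VL)^{4/5}$.
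\end{enumerate}
\end{lemma}

\begin{proof}
In any partition, the probabilities $p_{I'}$ of the parts sum to at most $p_I$. For (a), divide the range of each of $v$, $x$ and $\ell$ on $I$ into $r$ equal intervals, and group the types by the three intervals they fall in. Monotonicity gives at most $3r$ groups, and each group is a block.

For (b), concavity and \eqref{eq:sandwich} give
\[
H'(c)\le\frac{H(c)-H(0)}c\le1+\frac1c,\qquad
H'(c)\ge\frac{H(M)-H(c)}{M-c}\ge1-\frac1{M-c}\qquad(0<c<M).
\]
Also $H'=0$ on $[M,\infty)$. Cut $I$ where $a+u$ crosses $D$, $M-D$ and $M$. On each part, $a+u$ stays in $[0,D]$, $[M-D,M]$, $[D,M-D]$ or $[M,\infty)$. The first two cases give $\Delta u\le D$, and the last two give $\Delta\ell\le2/D$.

For (c), if $VL\le1$ then $I$ itself suffices. Otherwise let $\xi=(VL)^{-1/3}$ and apply (b) with $D=\xi^2V$. A part with $\Delta\ell\le2/D$ has $\Delta v\,\Delta x\,\Delta\ell\le2(VL)^{2/3}$. Cut each other part where $x$ crosses $\xi$. Below the cut $\Delta x\le\xi$, and above it $\Delta v\le D/\xi=\xi V$. In both cases $\Delta v\,\Delta x\,\Delta\ell\le\xi VL=(VL)^{2/3}$. Finally, $(VL)^{2/3}\le(VL)^{4/5}$.
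\end{proof}

We can now round the whole day. The loss is small when the monopoly revenue is small, and its second term is governed by the fluctuation of the slope $\ell$.

\begin{lemma}\label{lem:day}
Let $\Lambda\ge1+\E[\ell(v)]$, and define
\[
Y(t)=\sqrt{(1+\ell(t))/\Lambda},\qquad s=\sqrt{\E[(Y(v)-1)^2]}.
\]
There is an absolute integer constant $C_0$ such that, for every integer $r\ge2$, some $\tilde x\in X(C_0r)$ satisfies $U(\tilde x)=U(x)$ and
\[
J(x)-J(\tilde x)\le\frac{C_0}{r^3}\Big(\rho\Lambda+s\sqrt{\rho\Lambda}\Big).
\]
\end{lemma}

\begin{proof}
If the types are partitioned into $B$ blocks, at most $2B+1$ steps are inside no block. So it suffices to find $O(r)$ blocks on which Lemma~\ref{lem:block} gives the stated total loss. If $s=0$, then $\ell$ is constant on types and one block suffices by (ii). Assume $s>0$.

The function $Y$ is non-increasing and $\E[Y^2]\le1$, so $s^2\le2$. Put
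\[
F(t)=\Pr[v\le t],\qquad q(t)=\Pr[v\ge t],\qquad A=(\rho\Lambda)^{4/5}s^{2/5}.
\]
We divide most types into \emph{bands} indexed by integers $j$, and show that band $j$ splits into at most eight blocks of total weight $O(A\,2^{-|j|/5})$. Three leftover blocks are rounded directly.

\smallskip\noindent\emph{Types with $F(t)<1/2$.} These have $q(t)>1/2$, and hence $t\le2\rho$. Those with $F(t)\le r^{-3}$ form a leftover block, which loses at most $2\rho/r^3$ by Lemma~\ref{lem:block}(iii).

Among the others, band $j\ge1$ consists of the types with $P/2<F(t)\le P$, where $P=2^{-j}$. By Cauchy--Schwarz, $\E|Y^2-1|\le2s$. For the first type $y$ and the last type $z$ of the band, monotonicity then gives
\[
Y(y)^2-1\le\frac{2s}{F(y)}\le\frac{4s}P,\qquad 1-Y(z)^2\le\frac{2s}{q(z)}\le4s .
\]
So $\Delta\ell\le6\Lambda s/P$. Lemma~\ref{lem:split}(c) yields total weight at most $2P(12\rho\Lambda s/P)^{4/5}=O(A\,2^{-j/5})$, where we used $s^2\le2$.

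\smallskip\noindent\emph{Types with $F(t)\ge1/2$.} These have $Y(t)^2\le1/F(t)\le2$, and hence $\ell(t)\le2\Lambda$. For any block of such types, $Y(y)-1\le s/\sqrt{F(y)}\le\sqrt2\,s$ and $1-Y(z)\le s/\sqrt{q(z)}$. Since $\Delta\ell=\Lambda(Y(y)+Y(z))(Y(y)-Y(z))$, we obtain
\begin{equation}\label{eq:slope}
\Delta\ell\le7\Lambda\min\Big\{1,\frac s{\sqrt{q(z)}}\Big\}.
\end{equation}
Let $j_0=\lceil6\log_2r\rceil$. For $-j_0<j\le j_0$, band $j$ consists of the types with $Q/2<q(t)\le Q$, where $Q=2^js^2$. It has probability at most $Q$, its types are at most $2\rho/Q$, and $\Delta\ell\le10\Lambda\min\{1,2^{-j/2}\}$. Lemma~\ref{lem:split}(c) yields total weight at most
\[
2Q\Big(\frac{20\rho\Lambda}Q\Big)^{4/5}\min\{1,2^{-2j/5}\}=O\big(A\,2^{-|j|/5}\big).
\]

The types with $q(t)>2^{j_0}s^2$ form a leftover block with $\Delta\ell\le7\Lambda/r^3$, by \eqref{eq:slope}. It loses at most $7\rho\Lambda/r^3$ by Lemma~\ref{lem:block}(ii).

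The types with $q(t)\le2^{-j_0}s^2$ form a leftover block with probability at most $s^2/r^6$ and $\Delta\ell\le2\Lambda$. Split it by Lemma~\ref{lem:split}(b) with $D=r^3\sqrt{\rho/\Lambda}/s$. A part with $\Delta\ell\le2/D$ loses at most $2\rho/D$ by Lemma~\ref{lem:block}(ii). A part with $\Delta u\le D$ loses at most $2\Lambda Ds^2/r^6$ by Lemma~\ref{lem:block}(i). Both bounds equal $2s\sqrt{\rho\Lambda}/r^3$.

\smallskip\noindent\emph{Refining the bands.} There are $O(\log r)$ non-empty bands, and at most two of each index. Refine each block of band $j$ by Lemma~\ref{lem:split}(a), with parameter $\lceil r\,2^{-|j|/20}\rceil$. This produces $O(r+\log r)=O(r)$ blocks in all. Their total weight is
\[
O\Big(\frac A{r^3}\sum_j2^{-|j|/5}\,2^{3|j|/20}\Big)=O\Big(\frac A{r^3}\Big),
\]
and Lemma~\ref{lem:block}(i) bounds their loss by the same amount. To finish, note that $A=(\rho\Lambda)^{3/5}(s\sqrt{\rho\Lambda})^{2/5}\le\rho\Lambda+s\sqrt{\rho\Lambda}$.
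\end{proof}

\subsection{Restricting the Days One at a Time}\label{sec:hybrid}

Fix an integer $r\ge2$ and let $m=C_0r$. We interpolate between the unrestricted problem and the problem with small menus. The following functions are variants of the cumulative tradeoff functions of \cite{ADH16}.

\begin{definition}
For a set $T\subseteq[k]$ of \emph{restricted} days, let $H^T_{k+1}\equiv0$ on $[0,\infty)$. For $i=k,\dots,1$, let
\[
h^T_i(c)=\max_{x:\ U_i(x)\le c}\ S_i(x)+\E\big[H^T_{i+1}(c-U_i(x)+u_x(v_i))\big],
\]
where $x$ ranges over $X(m)$ if $i\in T$, and over $X$ otherwise. Let $H^T_i$ be the least concave majorant of $h^T_i$. Finally, let $W(T)=\max_{c\ge0}\,(H^T_1(c)-c)$.
\end{definition}

Taking the majorant amounts to allowing a fair lottery over the state before a restricted day. We will see that this lottery can be removed at the cost of doubling the menu.

\begin{lemma}\label{lem:hybrid}
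Each $H^T_i$ is continuous and satisfies \eqref{eq:sandwich} with $M=M_i:=\sum_{j\ge i}\mu_j$. If $i\notin T$, then $H^T_i=h^T_i$. If $i\in T$, then $H^T_i(c)$ is a weighted average of $h^T_i$ at two states whose weighted average is $c$. Moreover, $W(\emptyset)=\OPT$ and $W([k])\le\OPT_{2m}$.
\end{lemma}

\begin{proof}
We argue by backward induction. By compactness, the maximum defining $h^T_i$ is attained and is upper semicontinuous in $c$. It lies in $[0,M_i]$, and the rule $x\equiv1$ shows that it equals $M_i$ for $c\ge M_i$. Its concave majorant is therefore continuous and is attained by two-point averages. If $i\notin T$, the constraints are convex and the objective is jointly concave in $(c,x)$, so $h^T_i$ is already concave. Concavity, $H^T_i(0)\ge0$ and $H^T_i(M_i)=M_i$ give the lower bound in \eqref{eq:sandwich}.

For $T=\emptyset$ the recursion computes the best policy, so $W(\emptyset)=\OPT=1$. Policies that sell nothing before day $i$ show that $H^\emptyset_i(c)-c\le1$. As $H^T_i\le H^\emptyset_i$, the upper bound in \eqref{eq:sandwich} follows.

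Now let $T=[k]$. At state $c$, take the optimal rules at the two states that attain $H^T_i(c)$, and average them with the same weights. The result lies in $X(2m)$ and is feasible at $c$. By concavity of $H^T_{i+1}$, its objective is at least $H^T_i(c)$. Using these rules on all days gives a policy of value at least $W([k])$.
\end{proof}

Consider the \emph{optimal process} for $T$. It starts at a maximizer $c_0$ of $H^T_1(c)-c$. On each day it performs the lottery of Lemma~\ref{lem:hybrid} if the day is restricted, and then uses an optimal rule $x_i$. It has finitely many paths. Let $c_i$ be its state after day $i$, and let $\E_i$ denote expectation given the first $i$ days. Define
\[
\Lambda_i=1+(H^T_{i+1})'(c_i),\qquad s_i^2=\E_{i-1}\Big[\big(\sqrt{\Lambda_i/\Lambda_{i-1}}-1\big)^2\Big].
\]

\begin{lemma}\label{lem:martingale}
We have $\Lambda_0\le2$, $\E_{i-1}[\Lambda_i]\le\Lambda_{i-1}$, and $\sum_i\E[s_i^2]\le\ln2$.
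\end{lemma}

\begin{proof}
The first claim follows from the optimality of $c_0$. If the state is raised by $\delta\ge0$, the same lottery (shifted by $\delta$) and the same rules remain feasible. Hence
\[
H^T_i(c_{i-1}+\delta)\ge\E_{i-1}\big[S_i(x_i)+H^T_{i+1}(c_i+\delta)\big],
\]
with equality at $\delta=0$. Taking right derivatives gives the second claim. In particular, every $\Lambda_i$ is finite.

Let $Z=\Lambda_i/\Lambda_{i-1}$. Using $\E_{i-1}[Z]\le1$ and $1-t\le-\ln t$, we get
\[
s_i^2\le2\,\E_{i-1}\big[1-\sqrt Z\big]\le\E_{i-1}[-\ln Z].
\]
The expectations of the right sides sum to $\ln\Lambda_0-\E[\ln\Lambda_k]\le\ln2$.
\end{proof}

The total fluctuation is thus bounded for every $T$, regardless of the horizon. So there is always a day that is cheap to restrict, which leads to our main upper bound.

\begin{theorem}\label{thm:upper}
There are absolute constants $C$ and $n_0$ such that, for every $k$, all independent values with bounded support, and all $n\ge n_0$,
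\[
\OPT-\OPT_n\ \le\ \frac C{n^3}\sqrt{\OPT\cdot\MYE}\ \le\ \frac C{n^3}\,\OPT .
\]
\end{theorem}

\begin{proof}
We treat finite supports here and the general case in Appendix~\ref{app:general}. Let $T\ne[k]$ and $R=\sum_{j\notin T}\rho_j$, and note that $R\le\MYE\le1$. By Lemma~\ref{lem:martingale}, some day $i\notin T$ has $\E[s_i^2]\le\rho_i/R$. Let $T'=T\cup\{i\}$.

Before day $i$, the optimal process for $T$ is also feasible for $T'$. Therefore
\[
W(T)-W(T')\le\E\big[H^T_i(c_{i-1})-H^{T'}_i(c_{i-1})\big].
\]
We have $H^{T'}_{i+1}=H^T_{i+1}$. So after each history we may apply Lemma~\ref{lem:day} with $H=H^T_{i+1}$, $x=x_i$, $a=c_{i-1}-U_i(x_i)$ and $\Lambda=\Lambda_{i-1}$, in which case $s=s_i$. By Cauchy--Schwarz and $\E[\Lambda_{i-1}]\le2$,
\[
W(T)-W(T')\le\frac{C_0}{r^3}\Big(2\rho_i+\sqrt{2\rho_i\,\E[s_i^2]}\Big)
\le\frac{4C_0}{r^3}\cdot\frac{\rho_i}{\sqrt R}
\le\frac{8C_0}{r^3}\Big(\sqrt R-\sqrt{R-\rho_i}\Big).
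\]
Start with $T=\emptyset$ and repeat until $T=[k]$. The bounds telescope, and Lemma~\ref{lem:hybrid} gives $\OPT-\OPT_{2C_0r}\le8C_0\sqrt{\MYE}/r^3$. Take $n_0=4C_0$ and $r=\lfloor n/(2C_0)\rfloor$, and undo the scaling.
\end{proof}

\subsection{A Matching Lower Bound}

We now construct a two-day instance for each $n\ge1$. Let $N=6n-1$, and for $j=0,\dots,N$ define
\[
z_j=1+\frac jN,\qquad x_j^*=\frac{j+1}{N+1},\qquad w_j^*=\frac{j(j+1)}{2N(N+1)},\qquad\sigma_j=\frac{N-j}{2N}.
\]
The $z_j$ will be the first-day types, and $x_j^*$ and $w_j^*$ their optimal allocations and promises. Note that $w_0^*=0$, $w_N^*=1/2$, and $d_j:=w_{j+1}^*-w_j^*=x_j^*/N$ for $j<N$. Let $G$ be the continuous concave function with $G(0)=1$ that has slope $\sigma_j$ on $[w_j^*,w_{j+1}^*]$ and is constant after $1/2$. We first choose the second day so that $G$ is its tradeoff function.

\begin{lemma}\label{lem:daytwo}
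There is a finitely supported $v_2\in\{0\}\cup[1,2]$ such that $\max\{S_2(x):U_2(x)\le c\}=G(c)$ for all $c\ge0$.
\end{lemma}

\begin{proof}
Let $y_0=2$ and $Q_0=1/2$, and for $j<N$ set
\[
y_{j+1}=y_j-d_j/Q_j,\qquad Q_{j+1}=Q_j+\sigma_jd_j/y_{j+1}.
\]
Since $\sum_jd_j=1/2$, induction gives $y_j\ge1$ and $1/2\le Q_j\le3/4$. Let $v_2$ be supported on $\{0,y_0,\dots,y_N\}$, with $\Pr[v_2\ge y_j]=Q_j$.

The price $y_0$ gives utility $0$ and surplus $1$. Lowering the price from $y_j$ to $y_{j+1}$ adds $d_j$ to the utility and $\sigma_jd_j$ to the surplus. So the price $y_j$ gives utility $w_j^*$ and surplus $G(w_j^*)$, and mixtures of these prices attain $G$. Any other step either has zero surplus, or has the surplus of some price $y_j$ and at least as much utility. As $G$ is concave and non-decreasing, every $x\in X$ satisfies $S_2(x)\le G(U_2(x))$.
\end{proof}

We next choose the first day so that the promises $w_j^*$ are optimal. Let $\theta_j=1-\sigma_j-\frac1{4N}$. Then $\theta_0\ge0$, and $\theta_j\in[1/2,1]$ for $j\ge1$. Define the probabilities $f_j=\Pr[v_1=z_j]$ backward from $f_N$ by
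\begin{equation}\label{eq:ties}
f_lz_l=\frac1N\sum_{j>l}f_j\theta_j\qquad(l<N),
\end{equation}
and normalize them to sum to one. Since $f_l\le\frac1N\sum_{j>l}f_j$, we have $1\le(1+1/N)^Nf_N$, and so $f_N\ge1/e$. Then \eqref{eq:ties} gives $f_l\ge f_N/(4N)$. Hence every $f_j$ is at least $1/(11N)$.

\begin{lemma}\label{lem:slack}
A policy whose state after the report $z_j$ is $w_j$ has value at most
\[
\OPT-\frac1{44N^2}\sum_{j=0}^N|w_j-w_j^*|.
\]
\end{lemma}

\begin{proof}
Let $x_j$ be the first-day allocation of type $z_j$. Since $c_0=\sum_jf_jw_j$, Lemma~\ref{lem:daytwo} bounds the value by $\sum_jf_j(z_jx_j-w_j+G(w_j))$. The right slope of $G$ at $w_j^*$ is $\sigma_j$, and for $j\ge1$ the left slope is $\sigma_j+\frac1{2N}$. Thus, for all $w\ge0$,
\[
G(w)-w\le G(w_j^*)-w_j^*-\theta_j(w-w_j^*)-\frac{|w-w_j^*|}{4N}.
\]
Monotonicity of the rule and $w_0\ge0$ give $w_j\ge\frac1N\sum_{l<j}x_l$. By \eqref{eq:ties},
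\[
\sum_jf_j(z_jx_j-\theta_jw_j)\le f_Nz_Nx_N\le2f_N .
\]
So the value is at most $B-\frac1{4N}\sum_jf_j|w_j-w_j^*|$, where $B=2f_N+\sum_jf_j(G(w_j^*)-w_j^*+\theta_jw_j^*)$.

Now take the rule that is $0$ below $1$, equals $x_j^*$ on $[z_j,z_{j+1})$, and is $1$ from $2$ on. Use it with $c_0=U_1(x)$ and an optimal second day. Then $w_j=w_j^*$, and every inequality above is tight. Hence $B=\OPT$, and the lemma follows from $f_j\ge1/(11N)$.
\end{proof}

A small menu makes the promise an affine function of the type over long stretches, whereas the $w_j^*$ lie on a parabola. This gives the lower bound.

\begin{theorem}\label{thm:lower}
For every $n\ge1$ there is a two-day instance, with independent finitely supported values in $\{0\}\cup[1,2]$, such that
\[
\OPT_n\le\Big(1-\frac1{5\cdot10^5\,n^3}\Big)\OPT .
\]
The bound holds even if only the first day's menu is restricted.
\end{theorem}

\begin{proof}
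Divide the $6n$ first-day types into $2n$ triples of consecutive types. The allocation is monotone and takes at most $n+1$ values, including zero. So it is constant on at least $n$ of the triples. On such a triple, the second difference of $w$ is $0$, while that of $w^*$ is $\frac1{N(N+1)}$. The triple therefore contributes at least $\frac1{2N(N+1)}$ to $\sum_j|w_j-w_j^*|$. By Lemma~\ref{lem:slack}, the loss is at least
\[
\frac n{88N^3(N+1)}\ge\frac1{88\cdot6^4\,n^3}.
\]
Finally, $\OPT\le4$, because both values are at most $2$.
\end{proof}

\section{Deterministic Mechanisms}

In this section we show that a deterministic seller can lose more than half of the revenue. In our instance the second item has two uses. It can be reserved as a reward for a high first-day report, or it can be sold for its own sake. A randomized mechanism reserves a tiny probability for the first use and keeps the rest for the second. A deterministic mechanism must choose between them. It also does worse in the second use, by a factor of $5/4$.

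Fix $0<\eta\le1/4$. A \emph{thin tail of mean $\mu$} places mass $\mu/(K2^l)$ at $2^l$ for $l=0,\dots,K-1$, where $K=\lceil2\mu/\eta^2\rceil$. Its total mass is at most $\eta^2$, and no posted price earns more than $\eta^2$ from it. The three values are as follows, with all remaining probability at $0$.
\begin{enumerate}
\item $v_1$ has a thin tail of mean $\eta$. Let $b$ be its largest value.
\item $v_2$ has mass $\sqrt\eta/2$ at $\sqrt\eta$, mass $\eta/2$ at $2$, and in addition a thin tail of mean $b/\eta$.
\item $v_3$ has a thin tail of mean $1$.
\end{enumerate}

\begin{lemma}\label{lem:rand}
This instance has $\OPT\ge\OPT_2\ge\frac94(1-\eta)\eta$.
\end{lemma}

\begin{proof}
Let $x^\circ(t)=\frac12+\frac12\one[t\ge2]$ and $c_0=\eta+(1-\eta)U_2(x^\circ)$. On day $1$ use the constant rule $1$, so that $c_1=(1-\eta)U_2(x^\circ)+v_1$. On day $2$ use $x_2=(1-\eta)x^\circ+v_1/\mu_2$. This is a rule because $v_1/\mu_2\le\eta$, and it satisfies $U_2(x_2)=c_1$. On day $3$ use the constant rule $\min(c_2,1)$.

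The value of this policy is
\[
\eta+(1-\eta)\big(S_2(x^\circ)-U_2(x^\circ)\big)+\E[\min(c_2,1)].
\]
Here $S_2(x^\circ)-U_2(x^\circ)=\Pr[v_2\ge2]\ge\eta/2$. Also $c_2\ge(1-\eta)u_{x^\circ}(v_2)$, so the types $\sqrt\eta$ and $2$ contribute at least $(1-\eta)(\eta/4+\eta/2)$ to the last term.
\end{proof}

\begin{lemma}\label{lem:det}
On this instance, every deterministic mechanism has revenue at most $\eta+\eta^{3/2}+7\eta^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:policy}, it suffices to consider policies in which every rule is a posted price, possibly infinite. For such a rule, $S_i-U_i$ is the revenue of that price. In particular, the surplus on day $3$ is at most $\min(c_2,1)+\eta^2$.

Let $\phi(c)$ be the supremum, over deterministic continuations from the state $c_1=c$, of the expected surplus on days $2$ and $3$ minus $c$. Suppose that the second-day price is $t$, and write $U_2$ for its expected utility. Then $\min(c_2,1)\le c-U_2+\min((v_2-t)_+,1)$. So the expected surplus minus $c$ is at most
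\[
\E\big[\min(v_2,t+1)\,\one[v_2\ge t]\big]+\eta^2 .
\]
The thin tail contributes at most $2\eta^2$ to this expectation. The two other atoms contribute at most $\eta+\eta^{3/2}$ if $t\le\sqrt\eta$, at most $\eta$ if $\sqrt\eta<t\le2$, and nothing if $t>2$. A price $t\le2$ has $U_2\ge\mu_2-2$, so it is feasible only if $c\ge\mu_2-2$. Hence
\[
\phi(c)\le\bar\phi:=\eta+\eta^{3/2}+3\eta^2\ \text{ for all }c,\qquad\phi(c)\le3\eta^2\ \text{ for }c<\mu_2-2 .
\]

Let $a=c_0-U_1(x_1)$ be the state after the report $v_1=0$, which has probability at least $1-\eta^2$. If $a<\mu_2-2$, the value is at most
\[
S_1(x_1)+\E[\phi(c_1)]\le\eta+3\eta^2+\eta^2\bar\phi\le\eta+4\eta^2 .
\]
Otherwise, write the value as $S_1(x_1)-U_1(x_1)\le\eta^2$ plus the expectation of the later surplus minus $a$. Given $v_1=0$, the latter is at most $\bar\phi$. Given $v_1>0$, it is at most $\mu_2+1-a\le3$. The total is at most $\bar\phi+4\eta^2$.
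\end{proof}

Letting $\eta$ tend to zero in Lemmas~\ref{lem:rand} and~\ref{lem:det} yields the following separation.

\begin{theorem}\label{thm:det}
For every $\epsilon>0$ there is a three-day instance, with independent finitely supported values, on which every deterministic mechanism earns at most $(4/9+\epsilon)\OPT$. This remains true with $\OPT_2$ in place of $\OPT$.
\end{theorem}

\appendix
\section{General Bounded Distributions}\label{app:general}

This appendix completes the proof of Theorem~\ref{thm:upper}. Fix $\delta>0$, and let $\hat v_i$ be $v_i$ rounded up to a multiple of $\delta$. The rounded instance has finite supports, and we mark its quantities with hats. Since $v_i\le\hat v_i\le v_i+\delta$, we have $\MYE\le\widehat{\MYE}\le\MYE+k\delta$.

\begin{lemma}\label{lem:discrete}
We have $\widehat{\OPT}\ge\OPT-k\delta$ and $\OPT\ge\widehat{\OPT}-3k\delta$. Moreover, $\OPT_n\ge\widehat{\OPT}_n-3k\delta$ for every $n$.
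\end{lemma}

\begin{proof}
Given a policy for $v$, define $\hat x_i(\cdot)=\E[x_i(\cdot)\mid\hat v_{<i}]$ and $\hat c_0=c_0+k\delta$. The surplus does not decrease, because $\hat v_i\ge v_i$ and rules are monotone. Every rule satisfies $0\le u_x(\hat v_i)-u_x(v_i)\le\delta$. By independence, each increment of the new state is therefore within $\delta$ of the conditional expectation of the old increment. It follows that
\[
\hat c_{i-1}\ge\E[c_{i-1}\mid\hat v_{<i}]+(k-i+1)\delta\ge\E[U_i(x_i)\mid\hat v_{<i}]+\delta\ge\hat U_i(\hat x_i).
\]
So the new policy is feasible, and it loses at most $k\delta$.

Conversely, take a policy for $\hat v$. After the history $v_{<i}$, use $x_i(t)=\hat x_i(t+\delta)$, where $\hat x_i$ is the rule used after $\hat v_{<i}$. (If $\hat v_{<i}$ has probability zero, use the zero rule.) This creates no new non-zero allocation probabilities. Since $x_i(v_i)\ge\hat x_i(\hat v_i)$, the surplus falls by at most $\delta$ per day. Also $u_{x_i}(v_i)=u_{\hat x_i}(v_i+\delta)-u_{\hat x_i}(\delta)$ is within $\delta$ of $u_{\hat x_i}(\hat v_i)$. So the increments of the two states differ by at most $2\delta$, and $c_0=\hat c_0+2k\delta$ makes the policy feasible. The total loss is at most $3k\delta$.
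\end{proof}

Apply the finite case of Theorem~\ref{thm:upper} to the rounded instance and let $\delta\to0$. The constants $C$ and $n_0$ do not depend on $\delta$, so Lemma~\ref{lem:discrete} gives the theorem for the original instance.

\end{document}
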